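# TOMOGRAPHY WITH SPARSE SPLINE PROJECTIONS: CLASSIFICATION, AND REGION-OF-INTEREST STABILITY FOR PLANAR PIECEWISE CONSTANT DENSITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** One way to regularize region-of-interest (ROI) tomography is to require each projection to be sparse in a wavelet system along the detector. We determine which densities satisfy this ridgelet prior exactly, for spline wavelets with arbitrary positions and scales. In every dimension, the compactly supported distributions whose projections are splines with finitely many knots are parametrized by homogeneous rational functions with hyperbolic denominators. If such a density is integrable and takes countably many values, it is a linear combination of indicator functions of polygons in $\mathbb R^2$, and of polytopes and ellipsoids in $\mathbb R^3$. No convexity or boundary regularity is assumed. The prior alone does not make the planar ROI problem uniquely solvable. However, countably valued densities in the unit disk with at most $K$ knots per projection are determined by the rays through a centered disk of radius $a\le1/2$. On the disk of radius $a/2$, their reconstruction is Lipschitz stable in $H^{-1/2}$ with constant $a^{-CK}$, without any separation condition on the knots. The order $K\log(1/a)$ of the exponent is optimal for $a\le1/8$ and large $K$.

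2020 *Mathematics Subject Classification.* Primary: 44A12; Secondary: 52A38, 65R32, 92C55.

*Key words and phrases.* Region-of-interest tomography, ridgelets, sparsity, hyperbolic polynomials, Lipschitz stability.

## 1. Introduction

In region-of-interest computed tomography (ROI CT), only the rays meeting a small part of the object are measured. This saves dose and scanning time, but the truncated data do not determine the density, even inside the ROI [19]. Every reconstruction method must therefore rely on prior information.

Most guarantees place this information in the image domain. Uniqueness is known for classes of piecewise constant densities [16, 21]. Stability estimates are available when the density is a polynomial in the ROI [15], or when the measured region extends beyond the support [4]. Goossens, Labate and Bodmann [10] proposed a prior in the projection domain. In their model, each view has few nonzero wavelet coefficients along the detector, and the sinogram is nearly consistent, that is, close to the projections of an image. Their error bounds are conditional on a robust width property of the measurement operator.

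This model raises two questions. Sparsity is imposed on each view separately, while consistency couples all views, so it is not clear which densities satisfy both. It is also not clear whether those densities can be recovered stably from ROI data. We study both questions for continuous parallel-beam data and spline wavelets, whose positions and scales may change freely from view to view. Our results are as follows.

1. A compactly supported distribution on $\mathbb R^d$ has spline projections with finitely many knots exactly when one of its Fantappiè transforms is rational. The denominators that occur are precisely the hyperbolic polynomials (Theorem 3.1).
2. The integrable densities of this kind that take countably many values are the linear combinations of polygons when $d=2$, and of polytopes and ellipsoids when $d=3$ (Theorem 3.2). This list is incomplete for every $d\ge4$.
3. In the plane, some sparse densities are invisible from the ROI. The countably valued ones with at most $K$ knots are determined by ROI data. Stability is Lipschitz in the inner half of the ROI and, under an $L^2$ bound, Hölder on the whole field of view (Theorem 4.1). For small ROIs, the Lipschitz constant must grow exponentially in $K$. The Hölder exponent must be of order $1/K$ (Theorem 5.1).

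The closest earlier results come from integral geometry. Boman showed that a convex body is an ellipsoid if its supporting hyperplanes carry the Radon transform of a nonzero compactly supported distribution [7, 3]. This is the case of two knots, and our proof of Theorem 3.1 follows his use of moment conditions. Rationality of the Fantappiè transform of a polytope is studied by Gravin, Pasechnik, Shapiro and Shapiro [11]. Agranovsky [1] and Koldobsky, Merkurjev and Yaskin [17] proved that odd-dimensional ellipsoids are the only smooth bodies whose projections consist of one polynomial piece. Shan [20] recently extended this to smooth convex algebraically integrable bodies. In dimensions two and three, Theorem 3.2 allows any finite number of pieces and arbitrary measurable shapes.

Sec. 2 introduces the sparsity model, and Sec. 3 contains the classification. Sec. 4 gives the reconstruction guarantees, and Sec. 5 discusses their sharpness. The longer proofs are in the Appendix.

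## 2. Sparsity and consistency in the ROI reconstruction problem

A *density* is a real compactly supported distribution on $\mathbb R^d$, $d\ge2$. Its projection in the direction $\xi\ne0$ is defined by
$$\langle W_\xi f,\varphi\rangle=\langle f,\varphi(\xi\cdot x)\rangle .$$
For a unit vector $\theta$, this is the Radon transform over the hyperplanes $\theta\cdot x=s$.

In the plane, the field of view is the closed unit disk and the ROI is $S=\{|x|<a\}$, with $0<a\le1/2$. The mask $M$ keeps the rays meeting $S$, so that
$$\|MWf\|_2^2=\int_{S^1}\int_{-a}^a|W_\theta f(s)|^2\,ds\,d\theta .$$

**Definition 2.1.** A compactly supported distribution $u$ on $\mathbb R$ is a *spline* if some derivative $u^{(m)}$ has finite support. The points of this support are its *knots*. It is *$(m,K)$-sparse* if
$$u^{(m)}=\sum_j\sum_{n<k_j}c_{jn}\delta_{t_j}^{(n)},\qquad \sum_jk_j\le K .$$
A density $f$ is *sparse* if $W_\theta f$ is a spline for all $\theta$ in a set of positive measure. It is *piecewise constant* if it is an integrable function with countably many values.

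A combination of $n$ Haar wavelets or other compactly supported spline wavelets of order $m$ is $(m,Cn)$-sparse, whatever their positions and scales.

**Remark 1.** Allowing the atoms to move is essential. Suppose that $d=2$ and that every projection is a finite combination of atoms from a countable dictionary of compactly supported functions. Then infinitely many projections lie in one finite-dimensional space $E$. For a polynomial $\varphi\perp E$, the trigonometric polynomial $\langle W_\theta f,\varphi\rangle$ vanishes identically. Since moments determine compactly supported distributions, all projections lie in $E$. Thus, on a fixed grid, consistency forces all views to use the same atoms.

Our main tool is the Fantappiè transform
$$F_mf(\xi,z)=\big\langle f,(z-\xi\cdot x)^{-m-1}\big\rangle,\qquad m\ge0 .$$
It is holomorphic for $\xi\in\mathbb C^d$ and $|z|>R|\xi|$ when $f$ is supported in $|x|\le R$. Cauchy's formula gives
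$$\hat f(\xi)=\langle f,e^{-i\xi\cdot x}\rangle=\frac{m!\,i^m}{2\pi i}\oint e^{-iz}F_mf(\xi,z)\,dz, \tag{1}$$
so $F_m$ is injective. Differentiation and integration by parts give
$$F_{m+1}f=-\frac{\partial_zF_mf}{m+1},\qquad F_{m+1}(x_jf)=\frac{\partial_{\xi_j}F_mf}{m+1},\qquad F_m(\partial_jf)=\xi_j\partial_zF_mf, \tag{2}$$
and, for $m\ge1$,
$$\xi_jF_mf=-\tfrac1mF_{m-1}(\partial_jf),\qquad zF_mf=\tfrac1mF_{m-1}\big((m-d-x\cdot\nabla)f\big). \tag{3}$$

For $V=(v_1,\dots,v_k)$, let $B_V$ be the image of the uniform probability measure on the standard simplex under $t\mapsto\sum t_jv_j$. This is the simplex spline [18]. Either it is supported in a hyperplane, or it is piecewise polynomial of degree at most $k-d-1$, with pieces cut out by the hyperplanes spanned by points of $V$. The Hermite–Genocchi formula reads
$$F_{k-1}B_V=\prod_{j=1}^k(z-v_j\cdot\xi)^{-1}. \tag{4}$$

Below, *generic* means outside a proper algebraic subset, and a *form* is a homogeneous polynomial.

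## 3. Characterization of sparse densities

We call a real form $p(\xi,z)$ of degree $k$ *hyperbolic* if $p(0,z)=z^k$ and $p(\xi,\cdot)$ has only real roots for every real $\xi$.

**Theorem 3.1. Sparse densities.** *For a density $f$ on $\mathbb R^d$ and integers $m,K\ge0$, the following are equivalent.*

*(a) $W_\theta f$ is $(m,K)$-sparse on a set of directions on which no nonzero form vanishes identically.*

*(b) $W_\theta f$ is $(m,K)$-sparse in every direction.*

*(c) $F_mf=q/p$, where $p$ is hyperbolic of degree $k\le K$, and $q$ is zero or a real form of degree $k-m-1$.*

*Every pair $(p,q)$ as in (c) arises from exactly one density. If $p$ and $q$ are coprime, the knots of a generic projection are the roots of $p(\theta,\cdot)$.*

*Proof.* See Appendix A.1. □

There are only countably many pairs $(m,K)$, so every sparse density satisfies (a) for one of them. In particular, sparse densities form a vector space. By (2), this space is closed under differentiation and under multiplication by polynomials, and the new denominators divide powers of $p$.

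**Remark 2.** In the plane, any infinite set of directions suffices in (a). By the Helton–Vinnikov theorem [13], the hyperbolic forms in three variables are the determinants $\det(zI-\xi_1A_1-\xi_2A_2)$ with $A_1,A_2$ real symmetric. The knots of a consistent sparse sinogram therefore move as eigenvalues of $\theta_1A_1+\theta_2A_2$.

**Example 1.** Let $a<r_1<r_2<r_3\le1$, and choose $(c_j)\ne0$ with $\sum c_j=\sum c_jr_j^2=0$. Put
$$h(x)=\sum_jc_j(r_j^2-|x|^2)_+^{1/2},\qquad\text{so that}\qquad W_\theta h(s)=\frac\pi2\sum_jc_j(r_j^2-s^2)_+ .$$
Every projection has six knots, and $MWh=0$. However, $h(0)=\sum c_jr_j\ne0$ by the Vandermonde determinant. A guarantee of the type in [10] implies uniqueness for noiseless data. In the continuous model, it therefore cannot hold on any sparsity class containing both $0$ and $h$.

For objects made of homogeneous materials, sparsity is much more restrictive.

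**Theorem 3.2. Sparse piecewise constant densities.** *Let $f$ be a piecewise constant density on $\mathbb R^d$.*

*(i) If $d=2$, then $f$ is sparse if and only if it is almost everywhere a finite linear combination of indicator functions of triangles.*

*(ii) If $d=3$, then $f$ is sparse if and only if it is almost everywhere a finite linear combination of indicator functions of tetrahedra and solid ellipsoids.*

*Proof.* See Appendices A.2 and A.3. □

**Remark 3.** In particular, a convex body in $\mathbb R^3$ whose section areas are splines is a polytope or an ellipsoid. Indeed, an ellipsoid that occurs with nonzero coefficient has its whole surface in the boundary of the body. For $d\ge4$ there are further examples. The product of a three-dimensional ball with $[0,1]^{d-3}$ is sparse, since its projections are convolutions of splines.

## 4. Stable ROI reconstruction

Let $\mathcal A_K$ be the set of piecewise constant densities in the closed unit disk whose projections are splines with at most $K$ distinct knots, on a set of directions of positive measure. By Theorem 3.2 and (4), each nonzero $h\in\mathcal A_K$ has a reduced representation
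$$F_2h=\frac qp,\qquad p=\prod_{v\in V}(z-v\cdot\xi),\qquad 3\le|V|\le K, \tag{5}$$
where $V$ consists of distinct points of the unit disk. The difference of two elements of $\mathcal A_K$ belongs to $\mathcal A_{2K}$.

Complete projection data in $L^2$ control exactly the $H^{-1/2}$ norm of the density [19, Theorem II.5.1]. Inside the ROI, we use the local version of this norm:
$$\|h\|_{\mathrm{ROI}}=\sup\big\{|\langle h,\psi\rangle|:\ \psi\in C_c^\infty(\{|x|<a/2\}),\ \|\psi\|_{H^{1/2}}\le1\big\}.$$

**Theorem 4.1. Interior and exterior stability.** *There is an absolute constant $C$ such that, for all $K\ge3$, $0<a\le1/2$ and $h\in\mathcal A_K$,*
$$\|h\|_{\mathrm{ROI}}\le a^{-CK}\,\|MWh\|_2, \tag{6}$$
$$\|h\|_{H^{-1/2}(\mathbb R^2)}\le a^{-C}\,\|h\|_2^{1-\kappa}\,\|MWh\|_2^{\kappa},\qquad\kappa=\frac1{2K-4}. \tag{7}$$
*In particular, $MW$ is injective on $\bigcup_K\mathcal A_K$.*

*Proof.* See Appendix A.4. □

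Estimate (6) requires no known subregion and no bound on the values of $h$. Vertices may be arbitrarily close together, and angles may be arbitrarily small.

**Corollary 4.2.** *Let $f\in L^2$ be supported in the unit disk, and let $y_0=MWf+\nu$ with $\|\nu\|_2\le\alpha$. Suppose that $f^*\in\mathcal A_K$ minimizes $\|MWg-y_0\|_2$ over $g\in\mathcal A_K$ up to an error $\delta$. Then, with an absolute constant $C$,*
$$\|f^*-f\|_{\mathrm{ROI}}\le a^{-CK}\Big(\alpha+\delta+\inf_{g\in\mathcal A_K}\|f-g\|_{H^{-1/2}}\Big).$$

*Proof.* For every $g\in\mathcal A_K$,
$$\|MW(f^*-g)\|_2\le2\|MWg-y_0\|_2+\delta\le2\alpha+\delta+C\|f-g\|_{H^{-1/2}}.$$
Apply (6) to $f^*-g\in\mathcal A_{2K}$ and use the triangle inequality. □

This bound has the same three terms as those of [10]: noise, optimization error and distance to the sparse class. It assumes nothing further about the operator. The minimization is not convex, however, and we make no claim about its computational cost.

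## 5. Sharpness and discussion

**Theorem 5.1. Lower bounds.**

*(i) There is an absolute constant $c>0$ such that, for $K\ge8$ and $a\le1/4$, some nonzero $h\in\mathcal A_K$ satisfies*
$$\|h\|_{\mathrm{ROI}}\ge cK^{-7/2}(4a)^{6-K/2}\,\|MWh\|_2 .$$

*(ii) Let $K\ge3$ and $a\le1/2$. If $\kappa>1/(2K-5)$, then (7) fails on $\mathcal A_K$, whatever constant replaces $a^{-C}$.*

*Proof.* See Appendix A.5. □

For $a\le1/8$ and large $K$, the logarithm of the best constant in (6) is thus comparable to $K\log(1/a)$. The best exponent in (7) lies between $1/(2K-4)$ and $1/(2K-5)$. The lower bounds concern the data, so they constrain every algorithm that must work on all of $\mathcal A_K$. They also quantify the observation in [10] that exterior reconstruction is much harder than interior reconstruction.

## 6. Conclusion

Consistency turns exact spline sparsity of the individual views into an algebraic condition on the whole density. Among piecewise constant densities, it selects the combinations of polygons in the plane, and of polytopes and ellipsoids in space. Sparsity alone does not remove the ambiguity of planar ROI data. On planar piecewise constant densities it does, with stability that is uniform over all configurations of knots. The price, in general, is a constant exponential in their number.

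## Appendix

### A.1. Proof of Theorem 3.1

Let $u_\xi=\partial_s^mW_\xi f$. Its Cauchy transform is
$$\langle u_\xi,(z-s)^{-1}\rangle=(-1)^mm!\,F_mf(\xi,z)=\sum_{n\ge0}b_n(\xi)z^{-n-1},$$
where $b_n$ is a form of degree $n-m$, and is zero for $n<m$. By partial fractions, $W_\xi f$ is $(m,K)$-sparse exactly when this function of $z$ is rational with denominator of degree at most $K$. The poles are then the knots. This proves (c)⇒(b) and the assertion about knots. The implication (b)⇒(a) is trivial.

Assume (a). We use Kronecker's theorem: over any field, $\sum b_nz^{-n-1}$ is rational with reduced denominator of degree $k$ exactly when the Hankel matrix $(b_{i+j})$ has rank $k$. The minors of order $K+1$ are forms in $\xi$, so by (a) they vanish identically. Kronecker's theorem over $\mathbb R(\xi)$ now gives $F_mf=q/p$, with $p,q\in\mathbb R(\xi)[z]$ coprime and $p$ monic of degree $k\le K$.

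For generic complex $\xi$, the roots of $p(\xi,\cdot)$ are poles of $F_mf(\xi,\cdot)$, so they have modulus at most $R|\xi|$. The coefficient of $z^{k-j}$ is therefore a rational function bounded by $C|\xi|^j$ on a dense open subset of $\mathbb C^d$. Such a function is a form of degree $j$. For generic real $\xi$ the roots are real, and by continuity they are real for all real $\xi$. Finally, $q$ is the polynomial part of $pF_mf$ in $z$, so it is a form of degree $k-m-1$ or zero. This proves (c).

Now let $(p,q)$ be given, with $q\ne0$. Replace $F_mf$ by $q/p$ in (1), with a contour enclosing all roots. This defines an entire function $G(\xi)$.

Let $\lambda_+(\eta)$ be the largest root of $p(\eta,\cdot)$ for real $\eta$. By Gårding's theorem [9], $\lambda_+$ is convex, and $p(\xi,z)\ne0$ whenever $\operatorname{Im}z>\lambda_+(\operatorname{Im}\xi)$. Choose a rectangular contour of size $O(1+|\xi|)$, at distance at least one from all roots, with top side $\operatorname{Im}z=\lambda_+(\operatorname{Im}\xi)+1$. On this contour $|p|\ge1$, so
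$$|G(\xi)|\le C(1+|\xi|)^ke^{\lambda_+(\operatorname{Im}\xi)} .$$
By the Paley–Wiener–Schwartz theorem, $G=\hat f$ for a compactly supported distribution $f$. Comparing terms of degree $n$ in $\xi$ shows that the coefficient of $z^{-n-m-1}$ in $q/p$ is $\binom{n+m}{m}\langle f,(\xi\cdot x)^n\rangle$. Thus $f$ is real and $F_mf=q/p$. Uniqueness follows from (1). □

### A.2. Two lemmas and the proof of Theorem 3.2(i)

The first lemma uses Bernstein's dimension count [6].

**Lemma A.1.** *A sparse density is real analytic outside the zero set of a nonzero real polynomial.*

*Proof.* Let $F_mf=q/p$. Consider the densities $x^\beta\Delta^jf$ with $|\beta|\le n$ and $j\le n$. There are at least $n^{d+1}/d!$ of them. By (2), their transforms $F_{m+n}$ have the form $Q/p^{3n+1}$, where $Q$ is a form in $d+1$ variables of one fixed degree $O(n)$. Such forms span a space of dimension $O(n^d)$.

For large $n$ we therefore obtain a relation $\sum_{j\le J}P_j(x)\Delta^jf=0$ with $P_J\ne0$. This equation is elliptic where $P_J\ne0$, so $f$ is analytic there. □

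Let $F_mf=q/p$, not necessarily in reduced form. Call a real $\xi_0\ne0$ *regular* if the squarefree part of $p$ has simple roots at $\xi_0$. On a cone around $\xi_0$, these roots $\lambda_j$ are analytic and homogeneous of degree one. The points $\nabla\lambda_j(\xi_0)$ are distinct, since $\lambda_j=\xi\cdot\nabla\lambda_j$. Taking residues in (1) gives
$$\hat f(\xi)=\sum_je^{-i\lambda_j(\xi)}A_j(\xi),\qquad A_j=\sum_ni^nr_{j,n}. \tag{8}$$
The second sum runs over finitely many integers. Each $r_{j,n}$ is homogeneous of degree $n$, and is a rational function of $(\xi,\lambda_j)$ with real coefficients. If $p,q$ are coprime and $\xi_0$ is generic, no $A_j$ vanishes identically on the ray through $\xi_0$.

**Lemma A.2.** *Let $\xi_0$ be regular. Let $\chi\in C_c^\infty$ equal one near $x_0$ and have sufficiently small support. If $x_0=\nabla\lambda_j(\xi_0)$, then*
$$\widehat{\chi f}(\tau\xi_0)=e^{-i\tau\lambda_j(\xi_0)}A_j(\tau\xi_0)+O(\tau^{-\infty}),\qquad\tau\to\infty .$$
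*If there is no such $j$, the left side is $O(\tau^{-\infty})$.*

*Proof.* Let $b$ be a symbol of order zero, supported in a narrow cone around $\xi_0$ and away from the origin, and equal to one far out in a smaller cone. Define $u_j$ by $\hat u_j=be^{-i\lambda_j}A_j$. Integration by parts in $\xi$ shows that $u_j$ agrees with a Schwartz function outside a small neighborhood of $\nabla\lambda_j(\xi_0)$.

If the cone is narrow enough, $(1-\chi)u_j$ is therefore a Schwartz function when $\nabla\lambda_j(\xi_0)=x_0$, and $\chi u_j$ is one otherwise. The Fourier transform of $f-\sum u_j$ is polynomially bounded and vanishes far out in the smaller cone. Its convolution with $\hat\chi$ thus decays rapidly along $\xi_0$. □

Simplices are sparse by (4). Ellipsoids in $\mathbb R^3$ are sparse because the unit ball has projections $\pi(1-s^2)_+$. This proves sufficiency in both parts of Theorem 3.2.

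Conversely, let $f$ be sparse and piecewise constant, and take the polynomial $P$ of Lemma A.1 to be squarefree. On each of the finitely many components of $\{P\ne0\}$, some level set of $f$ has positive measure, so $f$ is constant there. Hence $f$ is a finite combination of indicator functions of bounded semialgebraic sets. By the Gauss–Green formula, $\nabla f$ is the surface measure on the smooth part of $\{P=0\}$, multiplied by the unit normal and the jump of $f$.

Call an irreducible complex component of $\{P=0\}$ an *interface* if $f$ jumps across a real open piece of it. Interfaces are defined over $\mathbb R$, and their union contains the support of $\nabla f$.

Let $d=2$. If an interface is not a line, then $f$ jumps at a point of nonzero curvature with a regular normal $\xi_0$. Stationary phase gives $|\widehat{\chi f}(\tau\xi_0)|\sim c\tau^{-3/2}$ with $c>0$. Lemma A.2 allows only integer powers, a contradiction. So all interfaces are lines, and $f$ is constant on the cells of a finite line arrangement. This proves (i). □

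### A.3. Proof of Theorem 3.2(ii)

The link between polynomial sections and terminating stationary phase expansions appears in [1, 2]. The use of Picard–Lefschetz theory and the parity obstruction in Step 1 go back to Vassiliev (see [3]), and semisimplicity of monodromy is also used in [20]. Steps 3 and 4 follow the ideas behind the Kronecker–Castelnuovo theorem and Zak's theorem [22].

In Steps 1–5, $X$ is an interface whose Gauss curvature does not vanish identically. Fix a small smooth real piece $U\subset X$ with nonzero curvature, away from the other interfaces, across which $f$ jumps by $c\ne0$. Write $F_mf=q/p$ in reduced form.

*Step 1: all branches have positive curvature.* Let $x(\xi)\in U$ be the point with normal $\xi$, and put $\lambda(\xi)=\xi\cdot x(\xi)$. Then $\nabla\lambda=x(\xi)$. Let $\sigma$ be the second elementary symmetric function of the eigenvalues of $\nabla^2\lambda$. For $|\xi|=1$, it is the reciprocal of the Gauss curvature. Stationary phase gives
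$$\widehat{\chi f}(\tau\xi)\sim\omega\,2\pi c\,|\sigma|^{1/2}\tau^{-2}e^{-i\tau\lambda(\xi)},$$
where $\omega=\pm1$ if $\sigma>0$, and $\omega=\pm i$ if $\sigma<0$.

By Lemma A.2, on an open cone $\lambda$ is a root of an irreducible factor $p_0$ of $p$. We normalize $p_0$ to be monic in $z$; it is then real and hyperbolic. It defines the dual surface of the projective closure $\bar X$.

The term of degree $-2$ in (8) is real. Hence $\sigma>0$ and
$$|\xi|^2r^2=4\pi^2c^2\sigma$$
for a real rational function $r$ of $(\xi,\lambda)$. By implicit differentiation, $\sigma$ is also such a function. Since $p_0$ is irreducible, the identity holds on all of $\{p_0=0\}$. Therefore
$$\sigma>0\quad\text{for every root of }p_0\text{ at a generic real }\xi. \tag{9}$$

*Step 2: the periods are polynomials.* Fix a generic unit normal $\xi$ of $U$, with its sign chosen so that $\xi\cdot x$ has a local minimum $t_0$ at $x_0\in U$. Let $\Pi_t=\{\xi\cdot x=t\}$. For $t$ slightly above $t_0$, the plane $\Pi_t$ cuts $U$ in an oval $\gamma_t$, which bounds a planar region $D_t$.

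For a polynomial $g$, set $J_g(t)=\int_{D_t}g$. By the analytic Morse lemma, $J_g$ is analytic at $t_0$. Moreover,
$$\widehat{\chi gf}(\tau\xi)\sim\pm c\,e^{-i\tau t_0}\sum_{n\ge0}J_g^{(n)}(t_0)(i\tau)^{-n-1}.$$
The density $gf$ is sparse, with a power of $p$ as denominator. By Lemma A.2 this series terminates, so $J_g$ is a polynomial. By Stokes' theorem, $\oint_{\gamma_t}\beta$ is a polynomial in $t$ for every polynomial one-form $\beta$.

*Step 3: the tangent section is reducible.* Let $\pi:Y\to\bar X$ be a projective resolution of singularities, defined over $\mathbb R$, which is an isomorphism over the smooth locus. Put $C_t=\pi^*\Pi_t$.

We claim that the only singularity of the divisor $C_{t_0}$ is the node over $x_0$. By projective biduality, a generic tangent plane is tangent to the smooth locus at just one point. If its pullback is singular over the singular locus of $\bar X$, then the plane passes through one of finitely many points or is tangent to one of finitely many curves. By biduality again, the dual varieties of these points and curves differ from the dual surface of $\bar X$. A generic tangent plane avoids them, which proves the claim.

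By Bertini's theorem, for $t$ outside a finite set, $C_t$ is smooth and connected and is the normalization of $\bar X\cap\Pi_t$. After enlarging this finite set, the affine parts $C_t^\circ$ also form a locally trivial family. Transport $\gamma_t$ around a loop in the $t$-plane, obtaining a cycle $\gamma_t'$. Periods continue analytically under this transport. By Step 2, every polynomial one-form therefore has zero integral over $\gamma_t'-\gamma_t$.

The same holds for every holomorphic one-form $\beta$ on $C_t$. Indeed, the conductor of the normalization is a nonzero ideal. Pullbacks of polynomial forms therefore include all regular forms on $C_t^\circ$ that vanish to sufficiently high order on a certain finite set. By the Chinese remainder theorem, there is a regular function $\varphi$ on $C_t^\circ$ for which $\beta-d\varphi$ vanishes to that order.

A real homology class whose holomorphic periods all vanish is zero. Thus the class $\gamma$ of $\gamma_t$ in $H_1(C_t,\mathbb Q)$ is invariant under monodromy.

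By Deligne's theorem [8, Theorem 4.2.6], the monodromy representation of a smooth projective family over a smooth algebraic base is semisimple. Write it as $E_0\oplus E_1$, where $E_0$ is the space of invariants and $E_1$ is a stable complement. The Picard–Lefschetz transformation at $t_0$ satisfies
$$T\delta-\delta=\pm\langle\delta,\gamma\rangle\gamma .$$
The left side belongs to $E_1$ and the right side to $E_0$, so both vanish. The intersection form is nondegenerate, and hence $\gamma=0$.

It follows that $\gamma_t$ separates $C_t$. Consequently $C_{t_0}=A+B$, where $A$ and $B$ are smooth irreducible curves with $A\cdot B=1$.

*Step 4: $X$ is an ellipsoid.* Since the curvature at $x_0$ is positive, complex conjugation exchanges the two branches of the node. It therefore exchanges $A$ and $B$, so $A^2=B^2=:e$. For the hyperplane class $H=A+B$,
$$\deg X=H^2=2e+2,\qquad H\cdot(A-B)=0,\qquad(A-B)^2=2e-2 .$$
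The Hodge index theorem gives $e\in\{0,1\}$. If $e=1$, it also shows that $A-B$ is numerically trivial.

Suppose that $e=1$. Then $A$ maps birationally onto a plane curve of degree $H\cdot A=2$, so $A\cong\mathbb P^1$. A surface containing a smooth rational curve of positive self-intersection is rational [5, V.4]. In particular, $H^1(Y,\mathcal O)=0$, and $A$ and $B$ are linearly equivalent. The exact sequence
$$0\to\mathcal O_Y\to\mathcal O_Y(A)\to\mathcal O_{\mathbb P^1}(1)\to0$$
shows that $|A|$ defines a birational morphism $Y\to\mathbb P^2$. Conjugation descends to $\mathbb P^2$, where it is the standard conjugation in suitable coordinates. Since $H\sim2A$, the surface $X$ has a parametrization
$$x=\frac{(Q_1,Q_2,Q_3)}{Q_0}$$
by real ternary quadratic forms.

The cubic $\det(\xi\cdot Q-zQ_0)$ is nonzero, because a generic plane section is irreducible. It is divisible by $p_0$, because generic tangent sections correspond to pairs of lines. Also $\deg p_0\ge3$, because the dual of $\{p_0=0\}$ is a quartic surface. Thus the cubic is a constant multiple of $p_0$.

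For generic real $\xi$ it has three distinct real roots $\lambda_i$. In a suitable real basis,
$$Q_0=\sum\epsilon_iu_i^2,\qquad\xi\cdot Q=\sum\epsilon_i\lambda_iu_i^2,\qquad\epsilon_i=\pm1 .$$
The three coordinate points are critical points of $\xi\cdot x$. At the $i$th point, the Hessian determinant has the sign of
$$\epsilon_j\epsilon_k(\lambda_j-\lambda_i)(\lambda_k-\lambda_i),\qquad\{i,j,k\}=\{1,2,3\}.$$
The product of these three numbers is $-\prod_{i<j}(\lambda_i-\lambda_j)^2<0$, so one of the points is a saddle. Its image is $\nabla\lambda_i(\xi)$. By (9), $\nabla\lambda_i$ has rank two, so the parametrization is an immersion there. A saddle then means negative curvature, which contradicts (9).

Hence $e=0$, and $\bar X$ is a smooth quadric. Its dual has the equation $p_0=(z-b\cdot\xi)^2-G(\xi)$ with $G$ a nondegenerate quadratic form. Hyperbolicity makes $G$ positive definite. So the real points of $X$ bound a solid ellipsoid $E$.

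*Step 5: removing the ellipsoids.* Subtract from $f$ the multiple of $\mathbf 1_E$ that removes the jump across $U$. The result $f'$ is sparse and has no new interfaces. Suppose that $X$ is still an interface of $f'$. By Step 1, $p_0$ divides the reduced denominator of $f'$. Lemma A.2 then shows that $f'$ is singular at generic points of $U$, which is false.

After finitely many such subtractions, we may assume that all interfaces have zero curvature. By the classification of developable surfaces [12], each is a plane, a cone with vertex possibly at infinity, or the tangent surface of a nonplanar curve. If $f=0$ we are done. Otherwise, again write $F_mf=q/p$ in reduced form.

*Step 6: the remaining factors are linear.* Let $\lambda$ be a root of an irreducible factor $p_0$ of $p$. By Lemma A.2, $\nabla\lambda(\xi)$ lies on an interface for generic $\xi$. By homogeneity, $\nabla^2\lambda$ annihilates $\xi$, so its rank is at most two. Generic rank two would give a piece of an interface with normal $\xi$ and nonzero curvature, which is excluded.

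Suppose that the generic rank is one. The Zariski closure of the image of $\nabla\lambda$ is then an irreducible curve $Z$. In a local parameter, write $\nabla\lambda(\xi)=x(t(\xi))$. Homogeneity gives $\xi\cdot x'(t(\xi))=0$. Differentiating this identity shows that $\xi\cdot x''(t(\xi))\ne0$. In particular, $Z$ is not a line. The pairs $(x(t),\xi)$ with $\xi\cdot x'(t)=0$ form an irreducible threefold, so $p_0$ vanishes on all tangent planes of $Z$.

We claim that $Z$ is planar. Otherwise, choose a nonreal smooth point $x(t_1)$ and a real $\xi_1\ne0$ with $\xi_1\cdot x'(t_1)=0$. The function $\xi_1\cdot x'(t)$ does not vanish identically. Hence $\xi\cdot x'(t)$ has a zero near $t_1$ for every real $\xi$ near $\xi_1$. On a smaller open set, this zero can be chosen as an analytic function $\tilde t(\xi)$. Then $\xi\cdot x(\tilde t(\xi))$ is a root of $p_0$, so it is real. Its gradient $x(\tilde t(\xi))$ is not real, a contradiction.

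Each nonplanar interface is the image of the $\mathbb P^1$-bundle of its rulings over a smooth projective curve. This map is an immersion, except over the vertex or the nonplanar edge curve, and along finitely many rulings. The curve $Z$ is none of these. Therefore, near a generic point of $Z$, the union of the interfaces consists of finitely many smooth sheets. Avoiding the other components of its singular locus, we may assume that the sheets contain $Z$ and meet only along $Z$. Locally, $\nabla f$ is then a finite sum of smooth surface densities on real half-sheets bounded by $Z$.

A generic $\xi$ is normal to none of these sheets, since their normal directions lie in finitely many algebraic curves. On each half-sheet, integrate by parts transversally to $Z$ and apply stationary phase along $Z$. The Fourier transform of $\chi\,\xi\cdot\nabla f$ at $\tau\xi$ then has an expansion
$$e^{-i\tau\lambda(\xi)}\sum_{n\ge0}c_n\tau^{-3/2-n}.$$
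Lemma A.2, applied to $\xi\cdot\nabla f$, gives a nonzero expansion in integer powers. This is a contradiction. Thus the generic rank is zero, and $p_0$ is linear.

*Step 7: conclusion.* We now have $p=\prod_{j=1}^k(z-v_j\cdot\xi)$, with repetitions allowed. By (3) and (4), $f=LB_V$ for a differential operator $L$ with polynomial coefficients. So $f$ is smooth outside finitely many planes. Being piecewise constant, it is constant on the cells of this arrangement. Triangulating the bounded cells completes the proof. □

### A.4. Proof of Theorem 4.1

Use (5), and put $N=|V|$ and $\varepsilon=\|MWh\|_2$. The symbol $\Lambda$ denotes a quantity $a^{-CN}$, where the absolute constant $C$ may increase from line to line. For generic $\theta$, partial fractions give
$$u_\theta:=\partial_s^2W_\theta h=2\sum_{v\in V}\frac{q(\theta,v\cdot\theta)}{\partial_zp(\theta,v\cdot\theta)}\,\delta_{v\cdot\theta}. \tag{10}$$
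Choose $\zeta\in C_c^\infty(-a,a)$, equal to one on $[-3a/4,3a/4]$, with $|\zeta^{(j)}|\le(CN/a)^j$ for $0\le j\le N$ [14, Theorem 1.4.2].

*Step 1: local remainders of $q$.* Fix $v_0\in V$. Write $p=p_0p_1$, where $p_0$ contains the factors with $|v-v_0|\le a/4$. Let $q_{v_0}$ be the remainder of $q$ on division by $p_0$ in the variable $z$. It is a form of degree $N-3$ or zero.

There is an arc $I\subset S^1$ of length at least $a/2$ on which $|v_0\cdot\theta|\le a/4$. For generic $\theta\in I$, the measure $p_1(\theta,s)u_\theta$ is supported in $[-a/2,a/2]$. By Lagrange interpolation,
$$\frac{2q_{v_0}(\theta,z)}{p_0(\theta,z)}=\int W_\theta h(s)\,\partial_s^2\left[\frac{\zeta(s)p_1(\theta,s)}{z-s}\right]ds,\qquad|z|=3 .$$
Each coefficient of $q_{v_0}(\theta,\cdot)$ therefore has $L^2(I)$ norm at most $\Lambda\varepsilon$.

These coefficients are trigonometric polynomials of degree at most $N$. For such a polynomial $T$, the Remez inequality gives $\|T\|_\infty\le(C/|I|)^{2N+1}\|T\|_{L^2(I)}$. The coefficients of a binary form of degree at most $N$ are bounded by $C^N$ times its maximum on $S^1$. Hence all coefficients of $q_{v_0}$ are at most $\Lambda\varepsilon$.

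*Step 2: gluing in a complex direction.* Take $\xi=(1,i+\eta)$ with $\eta\in\mathbb C$ and $|\eta|\le1/2$. Then
$$\tfrac12|x|\le|\xi\cdot x|\le\tfrac32|x|\qquad(x\in\mathbb R^2),$$
so distant vertices give distant roots of $p(\xi,\cdot)$.

Let $\ell=a/20$. A monic polynomial of degree $N$ has modulus at least $(\ell/8)^N$ somewhere on each interval of length $\ell/2$. For each integer $j$, choose $t_j\in[j\ell,(j+\frac12)\ell]$ with
$$\prod_{v\in V}|t_j-\operatorname{Re}(v\cdot\xi)|\ge(\ell/8)^N .$$
Draw the vertical lines $\operatorname{Re}w=t_j$, and choose horizontal lines in the same way. On the resulting grid, $|p(\xi,w)|\ge(\ell/8)^N$. Every cell has diameter less than $a/8$.

In each cell $D$ containing a root, select one root $v_D\cdot\xi$. Every other root $v\cdot\xi\in D$ satisfies $|v-v_D|\le a/4$. Therefore $(q-q_{v_D})/p$ is holomorphic in $D$. Summing principal parts gives
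$$\frac{q(\xi,z)}{p(\xi,z)}=\sum_D\frac1{2\pi i}\oint_{\partial D}\frac{q_{v_D}(\xi,w)}{p(\xi,w)}\,\frac{dw}{z-w},\qquad|z|=3 .$$
There are at most $N$ terms, so Step 1 yields $|q(\xi,z)|\le\Lambda\varepsilon$. Cauchy's estimates in $(\eta,z)$ and homogeneity show that all coefficients of $q$ are at most $\Lambda\varepsilon$.

*Step 3: testing complete projections.* Let $\varphi$ be smooth on $[-1,1]$. Define $\varphi_2$ by $\varphi_2''=\varphi$ and $\varphi_2(0)=\varphi_2'(0)=0$. By (10), $\int\varphi\,W_\theta h$ is twice a divided difference of order $N-1$ of $q(\theta,\cdot)\varphi_2$. It is therefore bounded by $2\|(q\varphi_2)^{(N-1)}\|_\infty/(N-1)!$, however close the knots are. Leibniz' rule gives, for almost every $\theta$,
$$\Big|\int\varphi\,W_\theta h\,ds\Big|\le\Lambda\varepsilon\max_{j\le N-3}\frac{\|\varphi^{(j)}\|_\infty}{j!}. \tag{11}$$

*Step 4: the interior estimate.* For a test function $\psi$ supported in $|x|<a/2$, the Fourier slice theorem gives
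$$\langle h,\psi\rangle=\frac1{4\pi}\int_{S^1}\int W_\theta h\;|D_s|W_\theta\psi\,ds\,d\theta .$$
Insert $1=\zeta+(1-\zeta)$. The first part is at most $C\varepsilon\|\psi\|_{H^{1/2}}$ by the Cauchy–Schwarz inequality. On the support of $1-\zeta$,
$$|D_s|W_\theta\psi(s)=-\frac1\pi\int\frac{\psi(x)}{(s-\theta\cdot x)^2}\,dx .$$
The $j$th derivative of this function is at most $(j+1)!(4/a)^{j+2}\|\psi\|_1$. Since $N^j/j!\le e^N$, estimate (11) bounds the second part by $\Lambda\varepsilon\|\psi\|_2$. This proves (6).

*Step 5: the global estimate.* Taking $\varphi=e^{-i\tau s}$ in (11) gives $|\hat h(\xi)|\le\Lambda\varepsilon(1+|\xi|)^{K-3}$. In particular, $\varepsilon>0$ when $h\ne0$. Splitting the frequency integral at $|\xi|=T\ge1$ gives
$$\|h\|_{H^{-1/2}}^2\le(a^{-CK}\varepsilon)^2\,T^{2K-5}+T^{-1}\|h\|_2^2 .$$
Choose $T^{K-2}=\|h\|_2/(a^{-CK}\varepsilon)$. If $T\ge1$, this gives (7). If $T<1$, then (7) follows from $\|h\|_{H^{-1/2}}\le\|h\|_2$. □

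### A.5. Proof of Theorem 5.1

We use [11, Proposition 10]. If $V\subset\mathbb R^2$ has no three collinear points and $q$ is any real form of degree $|V|-3$, then $q/\prod_{v\in V}(z-v\cdot\xi)$ equals $F_2h$ for a combination $h$ of triangles with vertices in $V$.

*(i)* Put $N=2\lfloor K/4\rfloor$ and $n=N-3$. Let $V$ be the set of $N$th roots of unity, and define the even polygonal density $h_1$ by $F_2h_1=z^n/p$. By (3) and (4),
$$h_1=\prod_{j=1}^{n}\frac{j-x\cdot\nabla}{j+2}\;B_V .$$
The function $B_V$ is an even probability density in the unit disk. It is log-concave, being a marginal of the uniform measure on a convex set. So it is continuous at the origin, and $B_V(0)\ge1/\pi$.

The only chords between points of $V$ that meet $|x|<2/N$ are diameters. In that disk, $B_V$ is therefore the sum of $B_V(0)$ and homogeneous functions of degrees $1,\dots,n$. The operator above annihilates the latter, so
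$$h_1=\frac{2B_V(0)}{(N-1)(N-2)}\ge cN^{-2}\qquad\text{on }|x|<2/N. \tag{12}$$

Identify $\theta$ with its polar angle and put $\phi_k=\theta-2\pi k/N$. Then $p=2^{1-N}(T_N(z)-\cos N\theta)$, where $T_N$ is the Chebyshev polynomial. The projection $G=W_\theta h_1$ is even. For $0<s\le1$, formula (10) gives
$$G(s)-G(0)=\frac{2^{N-1}}{N\sin N\theta}\sum_{k=1}^N\cos^n\phi_k\,\sin\phi_k\,(s-|\cos\phi_k|)_+ .$$
The sum is odd and $2\pi/N$-periodic in $\theta$, so it vanishes on $(\pi/N)\mathbb Z$. Its Lipschitz constant is at most $N(n+2)s^n$. It is therefore bounded by $\frac\pi2(n+2)s^n|\sin N\theta|$, and
$$|G(s)-G(0)|\le8(2s)^n .$$

Now let $h(x)=h_1(x)-2h_1(2x)$, which belongs to $\mathcal A_{2N}\subset\mathcal A_K$. Its projection is $G(s)-G(2s)$, so
$$\|MWh\|_2\le Ca^{1/2}(4a)^{N-3}.$$
By (12), $h$ is a constant of modulus at least $cN^{-2}$ on $|x|<1/N$. Testing against a bump function of radius $a/N$ gives $\|h\|_{\mathrm{ROI}}\ge cN^{-2}(a/N)^{3/2}$. The quotient of the two norms is at least $cN^{-7/2}(4a)^{4-N}$. Since $N\ge K/2-2$, this proves (i).

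*(ii)* Choose $K$ points in $|x|\le1/2$ with distinct first coordinates and no three collinear. Define a nonzero polygonal density $g$ by $F_2g=\xi_2^{K-3}/p$. For small $w>0$, put
$$g_w(x)=g\big(x_1,(x_2-\tfrac34)/w\big).$$
Then $g_w\in\mathcal A_K$, and rescaling gives
$$\|g_w\|_2=w^{1/2}\|g\|_2,\qquad\|g_w\|_{H^{-1/2}}\ge w\|g\|_{H^{-1/2}} .$$

Every line meeting both $S$ and the support of $g_w$ has $|\theta_1|\ge1/8$. With $\xi=(\theta_1,w\theta_2)$, partial fractions give
$$W_\theta g_w(s)=2w\,\xi_2^{K-3}\sum_{v\in V}\frac{(s-\frac34\theta_2-v\cdot\xi)_+}{\prod_{v'\ne v}(v-v')\cdot\xi}.$$
For $|\theta_1|\ge1/8$, the denominators stay bounded away from zero as $w\to0$. Hence $\|MWg_w\|_2=O(w^{K-2})$. An estimate of the form (7) would give
$$w=O\big(w^{(1-\kappa)/2+\kappa(K-2)}\big),$$
which forces $\kappa(2K-5)\le1$. □
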